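\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\nn}{\mathcal{NN}}
\newcommand{\MOM}{\mathrm{MoM}}
\newcommand{\unif}{\mu_{\mathrm{u}}}
\newcommand{\mom}{\mathsf{M}}
\newcommand{\ind}{\mathbf{1}}

\title{Optimal Generator Size for Distribution Estimation via DNN-based MoM-GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how large the generator of a median-of-means GAN (MoM-GAN) has to be. Xie, Xu, Yao and Zhang give the rate $n^{-b/p}\vee n^{-1/2}$ in the $b$-H\"older integral probability metric on $[0,1]^p$. They use a ReLU generator of width $N$ and depth $L$ with $N^2L\gtrsim n$, fed with any absolutely continuous scalar noise. We prove that this size condition cannot be weakened when $p>2b$: for suitable noise, no generator comes closer than $c(N^2L)^{-b/p}$ even to the uniform distribution. For Gaussian or uniform noise it can be weakened. Every distribution is then approximated within $C(N^2L^2\log N)^{-b/p}$, for every $b>0$. When $L$ is at most polynomial in $N$, this rate is optimal, including the logarithm, and the worst case changes abruptly from one rate to the other when a scale-free roughness of the noise density reaches $N^{(1+o(1))L}$.
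\end{abstract}

\section{Introduction}\label{sec:intro}
A generative adversarial network (GAN) \citep{goodfellow} estimates a distribution by a generator, which turns simple noise into samples that a discriminator cannot tell from the data. When part of the data is contaminated, the empirical mean of the discriminator can be replaced by its median-of-means (MoM). This gives the MoM-GAN of \citet{staerman}. \citet{xie} analyzed it for deep neural networks (DNNs) with ReLU activation and targets on $[0,1]^p$. Their Theorem~3.1 bounds the error in the $b$-H\"older integral probability metric (IPM) essentially by $n^{-b/p}\vee n^{-1/2}$, provided that the widths and depths of the generator and the discriminator satisfy
\begin{equation}\label{eq:size}
n\lesssim N_\cG^2L_\cG\wedge(N_\cD L_\cD)^2 .
\end{equation}
The noise may have any absolutely continuous law on $\R$ with a finite mean.

The rate in $n$ is minimax optimal already for clean data \citep{liang}, so we ask how far \eqref{eq:size} can be improved. Depth enters its two halves differently: it is squared for the discriminator but not for the generator. The VC dimension of a network grows like the square of its depth, so one might expect the generator half to be an artifact of the proof. We show that it is not. It is the exact price of allowing arbitrary absolutely continuous noise. We also find the exact saving for ordinary noise, and the point at which this saving is lost.

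\subsection{Contributions}
Let $N$ and $L$ be the width and depth of the generator.
\begin{itemize}
\item We construct absolutely continuous noise for which every generator has error at least $c(N^2L)^{-b/p}$, however large its weights (Theorem~\ref{thm:rough}). This is sharp. It shows that the generator half of \eqref{eq:size} is necessary when $p>2b$.
\item For noise with a finite mean and a square integrable density, we improve the error to $C(N^2L^2\log N)^{-b/p}$ for all $b>0$ and all targets. We prove a matching lower bound when $L\le N^{O(1)}$ or $N$ is bounded (Theorem~\ref{thm:regular}). At bounded width, depth $\sqrt n$ replaces depth $n$.
\item We locate the threshold between the two rates (Corollary~\ref{cor:threshold}), treat noise of higher dimension (Theorem~\ref{thm:dim}), and deduce necessary and sufficient generator sizes for the MoM-GAN (Corollary~\ref{cor:gan} and Remark~\ref{rem:size}).
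\end{itemize}

\subsection{Related Works}
\paragraph{Capacity of Generators}
The closest work is \citet{yang}. They showed that a generator with any absolutely continuous scalar noise can reproduce $cN^2L$ atoms, and deduced the Wasserstein rate $(N^2L)^{-1/p}$. Their lemma is the source of the generator conditions in \citet{huang} and \citet{xie}; see also \citet{chakraborty} for interpolating generators. \citet{bailey} used sawtooth functions to turn uniform scalar noise into the uniform law on a cube, with error exponentially small in the depth. \citet{perekrestenko} approximated general laws with quantized weights and counted the bits needed, and \citet{wang} treated targets on manifolds. To our knowledge, neither a lower bound matching the rate of \citet{yang} nor the optimal rate in width and depth for Gaussian or uniform noise was known.

\paragraph{Bit Extraction and Parameter Counting}
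Storing many bits in one weight goes back to \citet{bmm} and \citet{bhlm}. It gives the optimal rates for function approximation of \citet{yarotsky} and \citet{shen}; the quantity $N^2L^2\log N$ appears in the latter. For uniform noise, and up to logarithms, our upper bound is a routine use of this technique. The difficulty is to remove the logarithm for every $b$ while keeping the approximant a positive measure. Our sampler borrows the alias method \citep{walker} and the tabulation of all small instances \citep{arlazarov}, in the spirit of succinct sampling \citep{bringmann}. Hashing the input modulo a well-chosen number was used for memorization by \citet{park}. On the negative side, \citet{sontag} and \citet{siegel} showed that interpolation at badly spaced points needs as many parameters as points, up to a constant. Theorem~\ref{thm:rough} rests on a related count, although a generator need not interpolate anything and may send each part of the noise wherever it likes.

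\paragraph{Robust Estimation}
The statistical step in Corollary~\ref{cor:gan} is the standard argument for uniform MoM bounds \citep{lugosi,lerasle}. We include it for completeness.

\medskip
Section~\ref{sec:method} describes the estimator and Section~\ref{sec:main} states the results. Section~\ref{sec:conclusion} lists what remains open. All proofs are in Section~\ref{sec:proofs}.

\subsection{Preliminaries and Notations}
Let $\Omega=[0,1]^p$, let $\cP(\Omega)$ be the set of probability measures on it, and let $\unif$ be the uniform one. We write $g_\#\nu$ for the law of $g(Z)$ when $Z\sim\nu$, and $\log_N^+x=\max\{0,\log_Nx\}$. Positive constants $c,C,C_0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $(b,p)$ unless we say otherwise.

Write $b=s+q$ with $s\in\mathbb N_0$ and $q\in(0,1]$. The class $\cH$ consists of the restrictions to $\Omega$ of functions on $\R^p$ whose derivatives of order at most $s$ are bounded by $1$, and whose derivatives of order $s$ are $q$-H\"older with constant $1$. For a class $\mathcal F$, the IPM is $d_{\mathcal F}(\mu,\mu')=\sup_{f\in\mathcal F}|\E_\mu f-\E_{\mu'}f|$. The metric $d_\cH$ is jointly convex and is at most twice the total variation distance. Every $f\in\cH$ satisfies $|f(x)-f(y)|\le C\|x-y\|^{b\wedge1}$, so finitely supported laws are dense in $\cP(\Omega)$. If $F$ has derivatives of order at most $s+1$ bounded by $C$, then
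\begin{equation}\label{eq:bump}
c\,h^bF(\cdot/h)\in\cH\qquad\text{for all }0<h\le1 .
\end{equation}

Let $\sigma(x)=x\vee0$. The class $\nn(N,L)$ consists of the maps $T_L\circ\sigma\circ\cdots\circ\sigma\circ T_0$ with affine $T_l$ and $L$ hidden layers of $N$ units. It contains all narrower and shallower networks. Biases are allowed, as in the approximation lemmas that \citet{xie} use. When the input and output dimensions are at most $N$, we regard the parameters as a vector $\theta\in\R^S$ with
\[
S:=4N^2L,
\]
adding unused coordinates if necessary. The \emph{activation pattern} at an input $z$ records which pre-activations are positive. Once the pattern of the layers before layer $l$ is fixed, each pre-activation of layer $l$ is affine in $z$, and its coefficients are polynomials of degree at most $l$ in $\theta$.

\section{MoM-GAN Method}\label{sec:method}
\subsection{Data and DNN Model Assumptions}
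\textbf{A.1} \textit{The data $x_1,\dots,x_n$ come from an i.i.d.\ sample with law $\mu\in\cP(\Omega)$, some of whose points have been replaced arbitrarily.}

\smallskip\noindent
\textbf{A.2} \textit{The indices are split into $K$ fixed blocks of equal size. At least $\eta K$ blocks contain no replaced point, where $\eta>1/2$.}

\smallskip\noindent
\textbf{A.3} \textit{The generator class is $\cG=\{g\in\nn(N,L):g\text{ takes values in }\Omega\}$. The discriminator class $\cD$ is within Hausdorff distance $\zeta$ of $\cH$ in the supremum norm on $\Omega$.}

\smallskip
Any class of networks that approximates $\cH$ within $\zeta$ satisfies A.3 once its members farther than $\zeta$ from $\cH$ are discarded. Unlike \citet{xie}, we put no bound on the weights. Our lower bounds therefore also hold under their norm constraints, and they do not involve $\cD$. Our upper bounds use large weights, as does the lemma of \citet{yang}.

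\subsection{The Estimator and Its Approximation Error}
Let $\MOM_K[d]$ be a median of the $K$ block means of $d$. Let $\widehat\nu_m$ be the empirical law of $m$ draws from the noise law $\nu$. The MoM-GAN estimator is
\[
\widehat g\in\arg\min_{g\in\cG}\sup_{d\in\cD}\bigl\{\MOM_K[d]-\E_{\widehat\nu_m}[d\circ g]\bigr\}.
\]
An approximate minimizer adds its optimization error to the bound below. Define
\[
\cA_\nu(\mu;N,L)=\inf_{g\in\cG}d_\cH(\mu,g_\#\nu),\qquad
\cA_\nu(N,L)=\sup_{\mu\in\cP(\Omega)}\cA_\nu(\mu;N,L).
\]
Every estimator with values in $\cG$ has error at least $\cA_\nu(\mu;N,L)$, whatever the data.

If $\nu$ is a law on $\R$ with a density $f$ and a finite mean, we define its \emph{roughness} by
\[
R(\nu)=\E|Z-\E Z|\int_\R f^2\ \in(0,\infty],\qquad Z\sim\nu .
\]
It is invariant under affine changes of $Z$. It is less than $1$ for Gaussian and uniform laws.

\section{Main Results}\label{sec:main}
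Throughout, $N,L\ge C_0$ for a large enough constant $C_0$. The noise is scalar except in Theorem~\ref{thm:dim}.

\begin{theorem}[Arbitrary Absolutely Continuous Noise]\label{thm:rough}
\leavevmode
\begin{enumerate}
\item[(a)] There is an absolutely continuous law $\nu$ on $[0,1]$, depending on $N$ and $L$, with
\begin{equation}\label{eq:rough}
\cA_\nu(\unif;N,L)\ge c\,(N^2L)^{-b/p}.
\end{equation}
Conversely, $\cA_\nu(N,L)\le C(N^2L)^{-b/p}$ for every absolutely continuous $\nu$.
\item[(b)] Fix $\epsilon,\kappa>0$, and let $c$ and $C_0$ also depend on them. If $L\le N^\kappa$, the law in \eqref{eq:rough} can be chosen with $R(\nu)\le N^{(1+\epsilon)L}$.
\item[(c)] Let $\gamma(t)>0$ tend to zero, however slowly, as $t\to\infty$. There is a single absolutely continuous law $\nu$ on $[0,1]$ with $\cA_\nu(\unif;N,L)\ge\gamma(N^2L)\,(N^2L)^{-b/p}$ whenever $N^2L$ is large enough.
\end{enumerate}
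\end{theorem}

\begin{theorem}[Noise of Moderate Roughness]\label{thm:regular}
If $L':=L-\log_N^+R(\nu)\ge C_0$, then
\begin{equation}\label{eq:upper}
\cA_\nu(N,L)\le C\,(N^2L'^2\log N)^{-b/p}.
\end{equation}
Conversely, every law $\nu$ on $\R$ satisfies
\begin{equation}\label{eq:lower}
\cA_\nu(N,L)\ge c\,\bigl(N^2L^2\,[N\wedge\log(NL)]\bigr)^{-b/p}.
\end{equation}
\end{theorem}

\begin{remark}
For Gaussian or uniform noise, $L'=L$. The bounds \eqref{eq:upper} and \eqref{eq:lower} then agree up to a constant if $L\le N^{O(1)}$, and also if $N$ is bounded. The bound \eqref{eq:lower} is of VC type: it says that there are too many targets. The larger bound \eqref{eq:rough} has a different cause, since it concerns the single target $\unif$.
\end{remark}

The two theorems together give the following threshold.

\begin{corollary}[Sharp Threshold]\label{cor:threshold}
Fix $\epsilon\in(0,1)$ and $\kappa>0$, and let all constants also depend on them. If $L\le N^\kappa$, then
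\[
\sup_{\nu:\,R(\nu)\le R}\cA_\nu(N,L)\asymp
\begin{cases}
(N^2L^2\log N)^{-b/p},&1\le R\le N^{(1-\epsilon)L},\\
(N^2L)^{-b/p},&R\ge N^{(1+\epsilon)L}.
\end{cases}
\]
\end{corollary}

More noise coordinates do not by themselves remove the slow rate, but independent ones do.

\begin{theorem}[Noise of Higher Dimension]\label{thm:dim}
Let the noise take values in $\R^{k_0}$, and let all constants also depend on $k_0$.
\begin{enumerate}
\item[(a)] Some absolutely continuous law on $[0,1]^{k_0}$ satisfies \eqref{eq:rough}.
\item[(b)] There is $k_1=k_1(b,p)$ such that, if $k_0\ge k_1$, every product $\nu$ of $k_0$ atomless laws on $\R$ satisfies $\cA_\nu(N,L)\le C(N^2L^2\log N)^{-b/p}$.
\end{enumerate}
\end{theorem}

We now return to estimation. Let $r_n=n^{-b/p}\vee n^{-1/2}$ if $p\ne2b$, and $r_n=n^{-1/2}\log(en)$ if $p=2b$.

\begin{corollary}[Error of the MoM-GAN]\label{cor:gan}
Under A.1--A.3, with probability at least $1-\delta$,
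\[
0\le d_\cH(\mu,\widehat g_\#\nu)-\cA_\nu(\mu;N,L)\le\frac{C\,(r_n+\sqrt{K/n})}{(\eta-1/2)\,\delta}+4\zeta+2d_{\cH\circ\cG}(\widehat\nu_m,\nu).
\]
The last term tends to zero in probability as $m\to\infty$.
\end{corollary}

\begin{remark}\label{rem:size}
Fix $K$, $\eta$ and $\delta$. Let $p\ne2b$, $\zeta\lesssim r_n$, and $m$ be large. Put $n_*=n\wedge n^{p/(2b)}$, so that $r_n=n_*^{-b/p}$. Then the MoM-GAN has error $O(r_n)$ for all targets exactly under the following conditions.
\begin{center}
\begin{tabular}{ll}
\hline
Noise & Necessary and sufficient size\\
\hline
Uniformly over absolutely continuous laws & $N^2L\gtrsim n_*$\\
Gaussian or uniform, with $L\le N^{O(1)}$ or $N$ bounded & $N^2L^2\log N\gtrsim n_*$\\
\hline
\end{tabular}
\end{center}
Necessity holds for every estimator with values in $\cG$. For $p>2b$ we have $n_*=n$, and the first row is the generator half of \eqref{eq:size}.
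\end{remark}

Theorem~\ref{thm:rough} rests on the next two statements. A deep network can have exponentially many kinks, but it can aim only $O(S)$ of them at randomly placed tiny intervals. On the other intervals it is affine, and its bounded range limits its slope. Noise concentrated well inside such an interval is therefore sent almost to a point.

For an integer $G\ge1$, let $I_j=[(j-1)/G,j/G]$. Call $(j_1,\dots,j_k)\in\{1,\dots,G\}^k$ \emph{bendable} if some $g:\R\to\R^p$ in $\nn(N,L)$ is affine on none of $I_{j_1},\dots,I_{j_k}$.

\begin{proposition}[Few Tuples Are Bendable]\label{prop:bend}
For $k\ge S$, the number of bendable $k$-tuples is at most
\[
\bigl[NL(N+1)^L\bigr]^k\,\bigl(32eN^2Lk/S\bigr)^{S(L+1)}\,G^S .
\]
\end{proposition}

The essential point is that the exponent of $G$ is $S$, and not $SL$.

\begin{lemma}[Concentrated Laws]\label{lem:far}
Let $0<W\le1$. Suppose that $\rho\in\cP(\Omega)$ gives mass at least $W/2$ to a union of $k$ cubes of half-side $h=\frac16(W/(4k))^{1/p}$. Then $d_\cH(\rho,\unif)\ge cW(W/k)^{b/p}$.
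\end{lemma}

The generator behind \eqref{eq:upper} first turns the noise into a nearly uniform integer. It then uses that integer to sample from a compressed description of $\mu$.

\begin{proposition}[Uniform Integers from Noise]\label{prop:extract}
Let $R(\nu)<\infty$, let $\Xi\ge2$ be an integer, and let $0<\tau\le1/2$. There is a network of width $N$ and depth at most $\log_N^+R(\nu)+C(1+\log_N(\Xi/\tau))$ that maps $\nu$ to a law within total variation distance $3\tau$ of the uniform law on $\{0,\dots,\Xi-1\}$.
\end{proposition}

\begin{proposition}[A Sampler of Optimal Size]\label{prop:sampler}
Let $a\ge2$ and $L_0\ge1$ be integers, and put $N_0=a^2$ and $P=N_0^2L_0^2\log_2N_0$. For every $\mu\in\cP(\Omega)$ there are an integer $2\le\Xi\le P^C$ and a network $\Phi:\R\to\Omega$ of width $CN_0$ and depth $CL_0$ with the following property. If $\xi$ is uniform on $\{0,\dots,\Xi-1\}$, the law of $\Phi(\xi)$ is within $CP^{-b/p}$ of $\mu$ in $d_\cH$.
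\end{proposition}

\section{Conclusion}\label{sec:conclusion}
For $p>2b$, the generator size in the MoM-GAN theorem of \citet{xie} is optimal under its assumption on the noise. With Gaussian or uniform noise, the same generator can serve a sample larger by a factor of order $L\log N$. This gain survives until the roughness of the noise is comparable, on a logarithmic scale, to the maximal number of linear pieces of the network.

Two gaps remain. When $N\to\infty$ and $L$ grows faster than every power of $N$, our bounds in Theorem~\ref{thm:regular} differ by a logarithmic factor, as do the VC bounds of \citet{bhlm}. We also do not determine the rate inside the window $R=N^{(1+o(1))L}$. Finally, the results concern what generators can express, and make no claim about what gradient training finds.

\section{Proofs}\label{sec:proofs}
The auxiliary Lemmas~\ref{lem:local}--\ref{lem:yang} are stated at the end of this section. We use the following terms. Let $D=\binom{s+p}{p}$, and let $\mom(\rho)=(\int y^\alpha d\rho)_{|\alpha|\le s}\in[0,1]^D$ be the moment vector of $\rho\in\cP(\Omega)$. A \emph{rule} is a list of $D$ nodes $y_i\in\Omega$ and $D$ weights $\lambda_i\ge0$ with sum $1$. We regard it both as a point of $[0,1]^{D(p+1)}$ and as the law $\sum_i\lambda_i\delta_{y_i}$. Two rules at sup-distance $t$ satisfy
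\begin{equation}\label{eq:rules}
d_\cH(\rho,\rho')\le Ct^{b\wedge1},\qquad\|\mom(\rho)-\mom(\rho')\|_\infty\le Ct .
\end{equation}
To \emph{clip} a network is to apply $x\mapsto\sigma(x)-\sigma(x-1)$ to each output coordinate. This costs one layer and forces the range into $\Omega$.

\bigskip\noindent\textbf{Proof of Theorem~\ref{thm:rough} }
\emph{Step 1: the lower bound in (a).} Fix an integer $A\ge2$ and put $k=AS$. By Proposition~\ref{prop:bend}, the proportion of bendable $k$-tuples is at most $\beta^k$, where
\[
\beta=NL(N+1)^L\,(32eAN^2L)^{(L+1)/A}\,G^{-(1-1/A)} .
\]
Let $G$ be the least integer with $\beta\le1/8$. Draw $j_1,\dots,j_{2k}$ independently and uniformly from $\{1,\dots,G\}$. The probability that some $k$ of them form a bendable tuple is at most $\binom{2k}{k}8^{-k}<1$. We can therefore fix $j_1,\dots,j_{2k}$ so that every $g\in\nn(N,L)$ is affine on $I_{j_i}$ for at least $k$ indices $i$.

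Choose an interval $J_i\subset I_{j_i}$ of length $1/(24kG)$. Let $\nu$ be the average of the uniform laws on $J_1,\dots,J_{2k}$. If $g\in\cG$ is affine on $I_{j_i}$, each of its coordinates has slope at most $G$ in absolute value there. Hence $g(J_i)$ has sup-diameter at most $1/(24k)\le\frac16(4k)^{-1/p}$. Lemma~\ref{lem:far} with $W=1$ gives $d_\cH(g_\#\nu,\unif)\ge c(AS)^{-b/p}$. Taking $A=2$ proves \eqref{eq:rough}.

\emph{Step 2: part (b).} The density of $\nu$ is at most $24kG$ and its support lies in $[0,1]$, so $R(\nu)\le24kG$. For fixed $A$, as $N\wedge L\to\infty$ with $L\le N^\kappa$, the choice of $G$ gives
\[
\limsup\frac{\log(24kG)}{L\log N}\le\frac{A}{A-1}\Bigl(1+\frac{2+\kappa}{A}\Bigr).
\]
This is less than $1+\epsilon$ when $A=A(\epsilon,\kappa)$ is large.

\emph{Step 3: part (c).} Let $1=W_1\ge W_2\ge\cdots$ be positive and tend to zero, and put $h_j=\frac16(W_j2^{-j-2})^{1/p}$. Call $x\in(0,1)^{2^{j+1}}$ \emph{rigid} if there is $t>0$ with the following property: every network with $2S\le2^j$ is affine on $[x_i-t,x_i+t]$ for at least $2^j$ indices $i$.

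Almost every $x$ is rigid. Indeed, only finitely many pairs $(N,L)$ are involved. For each, the proportion of bendable $2^j$-tuples is $O(G^{S-2^j})$, which tends to zero as $G\to\infty$. Moreover, almost every $x$ has all its coordinates in the interiors of grid intervals for every $G$.

We can therefore choose, inductively in $j$, rigid points $x^{(j)}$ with radii $t_j$, and intervals $J_{j,i}\subset[0,1]$ centred at $x_i^{(j)}$ of positive length at most $t_jh_j$, such that $J_{j+1,2i-1}\cup J_{j+1,2i}\subset J_{j,i}$. Let $\nu_j$ be the average over $i$ of the uniform laws on $J_{j,i}$. Then $\nu=\sum_j(W_j-W_{j+1})\nu_j$ is an absolutely continuous probability law. By the nesting, for each $j$,
\[
\nu\ge W_j\,2^{-j-1}\sum_i\nu_{j,i}
\]
for some probability laws $\nu_{j,i}$ on $J_{j,i}$.

Given $(N,L)$, take $j$ with $2S\le2^j<4S$. As in Step~1, for every $g\in\cG$ the law $g_\#\nu$ gives mass at least $W_j/2$ to a union of $2^j$ cubes of half-side $h_j$. Lemma~\ref{lem:far} yields $\cA_\nu(\unif;N,L)\ge cW_j^{1+b/p}(N^2L)^{-b/p}$. It remains to let $W_j$ decrease slowly enough.

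\emph{Step 4: the upper bound in (a).} We may assume that $\mu$ is finitely supported. Split $\Omega$ into $T\asymp N^2L$ equal cubes, with $DT$ at most the number of atoms allowed by Lemma~\ref{lem:yang} at depth $L-1$. In each cube, replace the rescaled conditional law of $\mu$ by a rule with the same moments, using Lemma~\ref{lem:local}(b). By Lemma~\ref{lem:local}(a), this changes $\mu$ by at most $CT^{-b/p}$. Apply Lemma~\ref{lem:yang} to the resulting law and clip. \qed

\bigskip\noindent\textbf{Proof of Theorem~\ref{thm:regular} }
\emph{Step 1: the upper bound.} For a large constant $C_1$, put $a=\lfloor\sqrt{N/C_1}\rfloor$ and $L_0=\lfloor L'/C_1\rfloor$. If $C_0\ge4C_1$, Proposition~\ref{prop:sampler} applies, with $P\asymp N^2L'^2\log N$. Feed its network $\Phi$ with the output of Proposition~\ref{prop:extract} for $\tau=P^{-b/p}/2$. Since $\log_N(\Xi/\tau)\le CL_0$, the composition has width at most $N$ and depth at most $\log_N^+R(\nu)+CL_0\le L$. It takes values in $\Omega$, and its error is at most $CP^{-b/p}+6\tau$.

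\emph{Step 2: good approximation gives many histograms.} Partition $\Omega$ into $T\ge S$ cubes of side $h$, where $1/h$ is even. The \emph{histogram} of a law is the vector of masses of these cubes. Group the cubes in pairs. For $y\in\{0,1\}^{T/2}$, let $\mu_y$ be uniform on the centres of the cubes that $y$ selects, one from each pair. By the Varshamov--Gilbert bound, there are at least $2^{T/16}$ vectors $y$ whose histograms are at mutual $\ell_1$-distance at least $1/4$.

Let $\varphi_1,\dots,\varphi_T$ be rescaled copies of a smooth bump with values in $[0,1]$, each supported inside its cube and equal to $1$ at the centre. By \eqref{eq:bump}, $c_1h^b\sum_i\pm\varphi_i\in\cH$ for all choices of signs. Suppose that
\begin{equation}\label{eq:contra}
\cA_\nu(N,L)<c_1h^b/50 .
\end{equation}
Then for each $y$ there is $g_y\in\cG$ with $\sum_i|\E_{\mu_y}\varphi_i-\E_{(g_y)_\#\nu}\varphi_i|\le1/50$. The mass of cube $i$ is at least the integral of $\varphi_i$, with equality for $\mu_y$. So the histograms of $\mu_y$ and $(g_y)_\#\nu$ are within $1/25$ in $\ell_1$.

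Draw $m_0=10^4T$ points $z_j$ from $\nu$. For each $y$, the empirical histogram of the points $g_y(z_j)$ has expected $\ell_1$-error at most $\sqrt{T/m_0}=1/100$. Hence there is a fixed sample on which this error is at most $1/50$ for at least half of the vectors $y$. Since $2(1/25+1/50)<1/4$, the class $\cG$ produces at least $2^{T/16-1}$ different histograms on that sample.

\emph{Step 3: counting the histograms.} The histogram is determined by the signs of the at most $2pTm_0$ differences between an output coordinate at some $z_j$ and a multiple of $h$ in $[0,1]$. Applying Lemma~\ref{lem:warren} to one layer after another bounds the number of histograms by
\[
(8eLNm_0/S)^{SL}\,\bigl(16e(L+1)pTm_0/S\bigr)^S .
\]
Alternatively, list at once the polynomials that arise from each of the $2^{NL}$ possible activation patterns at each $z_j$. Their signs determine the true patterns and then the histogram. This gives the bound
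\[
\bigl(8e(L+1)2^{NL}(NL+2pT)m_0/S\bigr)^S .
\]
Put $x=T/S$. Comparison with Step~2 gives $x\le CL\log(xNL)$ and $x\le C(NL+\log(xNL))$. Therefore $T\le CSL[N\wedge\log(NL)]$. So \eqref{eq:contra} fails for the first admissible $T$ above this value, which proves \eqref{eq:lower}. \qed

\bigskip\noindent\textbf{Proof of Theorem~\ref{thm:dim} }
(a) Split $[0,1]^{k_0}$ into $G^{k_0}$ cubes, define bendable tuples of cubes as before, and take $k=2k_0S$. Suppose that $g$ is not affine on a cube. As in Step~2 of the proof of Proposition~\ref{prop:bend}, some pre-activation is affine on the cube and takes both signs there. Its coefficients are polynomials in $\theta$, determined by the unit and an activation pattern. For $k$ cubes there are at most $(NL2^{NL})^k$ choices of units and patterns.

For each choice, Lemma~\ref{lem:warren} shows that the $k$ affine functions have $O(G^{k_0S})$ sign patterns on the grid vertices, as $G\to\infty$. These signs determine the cubes on which each function takes both signs. There are at most $CG^{k_0-1}$ such cubes for each function, since one hyperplane meets all their interiors. So the proportion of bendable tuples is $O(G^{k_0S-k})$, which tends to zero. Conclude as in Step~1 of the proof of Theorem~\ref{thm:rough}, with sufficiently small subcubes in place of the $J_i$.

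(b) Choose $N_0$, $L_0$, $P$, $\Xi$ and $\tau$ as in the proof of \eqref{eq:upper}, with $L'=L$, and put $M=N_0L_0$. Since $P\le M^3$, we have $M^{k_1}\ge\Xi/\tau$ for a constant $k_1$. For each of the first $k_1$ coordinates, split $\R$ into $M$ intervals of equal probability. Outside a set of probability $\tau$, the index of the interval is a sum of $M-1$ steep ramps. Accumulating $N_0$ ramps per layer computes it with width $CN_0$ and depth $L_0$. Use these indices as the base-$M$ digits of an integer, and reduce it modulo $\Xi$ by Lemma~\ref{lem:arith}(a). The result is within total variation distance $(k_1+1)\tau$ of uniform. Now apply $\Phi$. \qed

\bigskip\noindent\textbf{Proof of Corollary~\ref{cor:gan} }
For $f\in\cH$, let $Y_j(f)$ be the mean of $f-\E_\mu f$ on block $j$ of the uncontaminated sample. The Rademacher complexity of $\cH$ is at most $Cr_n$, by Dudley's bound and the classical estimate $Ct^{-p/b}$ for the sup-norm entropy of $\cH$ at scale $t$. Let $\phi(x)=1\wedge\sigma(|x|-1)$. Then $\ind\{|Y_j(f)|>t\}\le\phi(2Y_j(f)/t)$ and $\E\phi(2Y_j(f)/t)\le2\sqrt{K/n}/t$. Symmetrization over blocks, contraction, and symmetrization over points give
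\[
\E\sup_{f\in\cH}\frac1K\sum_{j=1}^K\ind\{|Y_j(f)|>t\}\le\frac{C(r_n+\sqrt{K/n})}{t}.
\]
Choose $t$ so that the right side equals $(\eta-1/2)\delta$. By Markov's inequality, with probability at least $1-\delta$, every $f\in\cH$ has more than $K/2$ uncontaminated blocks with $|Y_j(f)|\le t$.

On this event, $|\MOM_K[d]-\E_\mu f|\le t+\zeta$ whenever $d$ and $f$ are within $\zeta$ on $\Omega$. Since $\cH=-\cH$, the MoM-GAN objective then differs from $d_\cH(\mu,g_\#\nu)$ by at most $t+2\zeta+d_{\cH\circ\cG}(\widehat\nu_m,\nu)$, uniformly in $g$. The stated bound follows.

Finally, the coordinates of $\cG$ are bounded classes of finite pseudo-dimension \citep{bhlm}, and $\cH$ is equicontinuous and totally bounded. So at each scale the $L_1$ covering numbers of $\cH\circ\cG$ are bounded uniformly over probability laws, and this class is Glivenko--Cantelli. \qed

\bigskip\noindent\textbf{Proof of Proposition~\ref{prop:bend} }
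For each bendable tuple, fix a parameter $\theta$ that bends it. The finitely many activation patterns and units give finitely many affine functions $z\mapsto\alpha(\theta)z+\beta(\theta)$. Fix a point $z_i$ in the interior of $I_{j_i}$ that is not a root of any of them, except those that vanish identically. We encode the tuple in two steps.

\emph{Step 1: the activation patterns at $z_1,\dots,z_k$.} Suppose that the patterns before layer $l$ are known at all $k$ points. The pre-activations of layer $l$ at $z_i$ are then $\alpha_{iu}(\theta)z_i+\beta_{iu}(\theta)$, $1\le u\le N$, with known polynomials of degree at most $L$. Record the signs of all the polynomials
\[
\alpha_{iu},\qquad\beta_{iu},\qquad\alpha_{iu}\beta_{iv}-\alpha_{iv}\beta_{iu}\quad(u<v).
\]
There are at most $2kN^2$ of them, of degree at most $2L$. By Lemma~\ref{lem:warren}, there are at most $(32eN^2Lk/S)^S$ records.

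For each $i$, the record tells which of the $N$ affine functions are constant, and their signs. It also gives the direction of each of the others and the order of their roots. The point $z_i$ lies in one of at most $N+1$ open intervals cut out by these roots, and that interval determines the pattern of layer $l$. So the number of joint patterns over all layers is at most
\[
\bigl[(32eN^2Lk/S)^S(N+1)^k\bigr]^L .
\]

\emph{Step 2: the intervals.} Since the network is not affine on $I_{j_i}$, some pre-activation takes both a positive and a negative value there. Record one in the earliest possible layer. This gives at most $(NL)^k$ choices in all.

All pre-activations in earlier layers are affine on $I_{j_i}$ and do not take both signs. Their pattern is therefore constant on the interior of $I_{j_i}$, and equals the pattern at $z_i$. So the recorded pre-activation equals $\alpha_i(\theta)z+\beta_i(\theta)$ on $I_{j_i}$, for known polynomials of degree at most $L$. This affine function has its only root in the interior of $I_{j_i}$. Hence the signs of $\alpha_i(\theta)j/G+\beta_i(\theta)$ for $0\le j\le G$ determine $j_i$. By Lemma~\ref{lem:warren}, these at most $2kG$ polynomials have at most $(16eLkG/S)^S$ sign patterns. Multiplying the counts proves the proposition. \qed

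\bigskip\noindent\textbf{Proof of Lemma~\ref{lem:far} }
Enlarge the cubes to half-side $2h$. Convolve the indicator of their union with a fixed smooth probability density rescaled to $[-h,h]^p$. The result $F$ takes values in $[0,1]$ and equals $1$ on the original cubes. Its support has volume at most $k(6h)^p=W/4$. Thus $\E_\rho F-\E_{\unif}F\ge W/4$, and $ch^bF\in\cH$ by \eqref{eq:bump}. \qed

\bigskip\noindent\textbf{Proof of Proposition~\ref{prop:extract} }
By Markov's inequality, $Z$ lies with probability at least $1-\tau$ in an interval of length $2\E|Z-\E Z|/\tau$. Condition on this event and map the interval affinely onto $[0,1]$. The resulting variable $Y$ has a density $f_Y$ with $\int f_Y^2\le8R(\nu)/\tau$. Let $\widehat f_Y(t)=\E e^{-2\pi itY}$.

For $\omega>0$, the law of $\omega Y$ modulo $1$ has a square integrable density. By Parseval's identity, the mass it gives to any arc differs from the length of the arc by at most
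\[
\Delta(\omega)=\frac2\pi\sum_{j\ge1}\frac{|\widehat f_Y(j\omega)|}{j}.
\]
By Plancherel's identity, the average of $|\widehat f_Y(j\omega)|^2$ over $\omega\in(0,\Lambda]$ is at most $\int f_Y^2/(j\Lambda)$. Hence the average of $\Delta$ is at most $2\sqrt{8R(\nu)/(\tau\Lambda)}$. Take $\Lambda=128R(\nu)\Xi^2/\tau^3$, and fix $\omega\le\Lambda$ with $\Delta(\omega)\le\tau/(2\Xi)$.

Let $\psi(x)$ be the distance from $x$ to $2\mathbb Z$, and put $X=\Xi\,\psi(2\omega Y)$. For an integer $0\le j<\Xi$, the event $X\in[j,j+1-\tau]$ corresponds to two arcs of total length $(1-\tau)/\Xi$. Its conditional probability is therefore at least $(1-2\tau)/\Xi$.

On $[0,1]$ we have $\psi(Nx)=\sigma(Nx)+2\sum_{t=1}^{N-1}(-1)^t\sigma(Nx-t)$. Also $\psi(N\psi(x))=\psi(Nx)$ for all $x$. So $l$ layers of width $N$ compute $\psi(N^lx)$ on $[0,1]$. Taking the least $l\ge1$ with $N^l\ge2\Lambda$, and $x=2\omega Y/N^l$, computes $X$.

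Finally, extract the digits of $\lfloor X\rfloor$ in base $\lfloor N/4\rfloor$, starting from the leading one. Each digit is a sum of indicators $\ind\{x\ge t\}$, where $x$ is the current remainder and the thresholds $t$ are integers. Replace each indicator by $(\sigma(x-t+\tau)-\sigma(x-t))/\tau$. This is exact when the fractional part of $X$ is at most $1-\tau$. It takes width $N$ and depth $C(1+\log_N\Xi)$. Removing the conditioning, the output takes each value in $\{0,\dots,\Xi-1\}$ with probability at least $(1-3\tau)/\Xi$. \qed

\bigskip\noindent\textbf{Proof of Proposition~\ref{prop:sampler} }
Let $w=\log_2P$. We may assume that $\mu$ is finitely supported. We shall split $\Omega$ into about $P/w$ cubes and store $O(w)$ bits for each: its moments to high precision, and a pointer into a common dictionary of shapes. The shape has to be adjusted to the stored moments without losing positivity. Step~1 builds a dictionary for which this is always possible.

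\emph{Step 1: the dictionary.} Let $u=\lceil w^{(b\vee1)/p}\rceil$. Split $[0,1]^{D(p+1)}$ into $U=u^{D(p+1)}$ closed boxes of side $1/u$. By \eqref{eq:rules}, two rules in one box are within $Cw^{-b/p}$ in $d_\cH$. The \emph{type} of $v\in\R^D$ is the set of boxes that contain a rule with moment vector $v$.

There are few types. By the Tarski--Seidenberg theorem, whether a box contains such a rule is decided by the signs of a fixed finite list of polynomials in $v$, $u$ and the corner of the box. The type is thus decided by the signs of $CU$ polynomials of bounded degree in $v$. By Lemma~\ref{lem:warren}, there are at most $(CU)^D$ types.

By Lemma~\ref{lem:local}(c), partition $\cP(\Omega)$ into at most $\sqrt P$ sets of diameter at most $Cw^{-b/p}$. Put two finitely supported laws in the same \emph{class} if they lie in the same set and their moment vectors have the same type. There are at most $\sqrt P(CU)^D$ classes. In each class $e$, fix a representative. By Lemma~\ref{lem:local}(b), it is the mean of a random rule that always has the same moments as the representative. Let $\pi_e$ be the law of a box containing this random rule.

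Now let $\mu'$ be any law in class $e$. Because the types agree, every box $E$ in the support of $\pi_e$ contains a rule with moment vector $\mom(\mu')$. Moreover, for \emph{any} choice of rules $\rho_E\in E$, comparison with the representative gives
\begin{equation}\label{eq:dict}
d_\cH\Bigl(\mu',\sum_E\pi_e(E)\rho_E\Bigr)\le Cw^{-b/p}.
\end{equation}

\emph{Step 2: the sampler.} Let $H=1/\lceil(P/w)^{1/p}\rceil$. Partition $\Omega$ into $T=H^{-p}\le CP/w$ cubes with corners $x_j$. Write $\mu=\sum_j\omega_j(\iota_j)_\#\mu_j$, where $\iota_j(y)=x_j+Hy$, $\omega_j$ is the mass of cube $j$, and $\mu_j\in\cP(\Omega)$ is finitely supported. Let $Q$ be the least power of $a$ with $Q\ge P^{(b\vee1)/p}$.

Every law on at most $T$ points is the uniform mixture of $T$ laws on at most two points each \citep{walker}. Round their probabilities to multiples of $1/Q$. The law can then be sampled, within its support and with total variation error at most $1/Q$, from a table with $T$ rows. This uses a uniform integer below $T$ to pick a row and a uniform integer below $Q$ to pick a point. We call it an alias table. The sampler does the following.
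\begin{enumerate}
\item Draw a cube $j$ from the alias table of $(\omega_j)$.
\item Look up the integer vector $x_j/H$, the class $e$ of $\mu_j$, and $v=\lfloor Q\,\mom(\mu_j)\rfloor$.
\item Draw a box $E$ from the alias table of $\pi_e$.
\item The set of rules $\rho\in E$ with $v\le Q\,\mom(\rho)\le v+1$ coordinatewise is nonempty by Step~1. Find the lower corner $(\widehat y_i,\widehat\lambda_i)_{i\le D}$ of a grid box of side $1/Q$ that meets it.
\item Choose $i<D$ with probability $\widehat\lambda_i$, and $i=D$ with the remaining probability. Output $\iota_j(\widehat y_i)$.
\end{enumerate}

\emph{Step 3: the error.} Let $\mu_j'$ be the law of $\widehat y_i$ given $j$. Given also $E$, the law of $\widehat y_i$ is a rule within $D/Q$ of a rule $\rho_E\in E$ whose moments are within $1/Q$ of $\mom(\mu_j)$. By \eqref{eq:rules}, \eqref{eq:dict} and $Q^{-(b\wedge1)}\le P^{-b/p}$,
\[
\|\mom(\mu_j')-\mom(\mu_j)\|_\infty\le C/Q,\qquad d_\cH(\mu_j',\mu_j)\le Cw^{-b/p}.
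\]
By Lemma~\ref{lem:local}(a) and convexity, the law of the output is within $C(H^bw^{-b/p}+1/Q)\le CP^{-b/p}$ of $\mu$.

\emph{Step 4: the network.} The sampler uses five independent uniform integers, with ranges $T,U,Q,Q,Q$. They are obtained by division from one uniform integer below $\Xi=TUQ^3$. All integers involved are nonnegative and at most $P^C$. The tables in items 1 and 2 have $T\le CP/w$ rows. The alias tables in item 3, stored one after another, have at most $\sqrt P(CU)^DU\le CP/w$ rows, because $U\le Cw^C$. Each row holds a bounded number of integers. Item 4 is an instance of Lemma~\ref{lem:arith}(c), whose parameters are $v$, $Q$, $u$, and $u$ times the corner of $E$. So the sampler is a composition of a bounded number of affine maps and operations from Lemma~\ref{lem:arith}. Clipping its output gives $\Phi$. \qed

\bigskip
\begin{lemma}[Local Structure of the IPM]\label{lem:local}
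\leavevmode
\begin{enumerate}
\item[(a)] Let $\iota(y)=x_0+Hy$, with $H>0$, map $\Omega$ into itself. For $\rho,\rho'\in\cP(\Omega)$,
\[
d_\cH(\iota_\#\rho,\iota_\#\rho')\le C\bigl(H^bd_\cH(\rho,\rho')+\|\mom(\rho)-\mom(\rho')\|_\infty\bigr).
\]
\item[(b)] Every finitely supported $\rho\in\cP(\Omega)$ is a finite mixture of rules with moment vector $\mom(\rho)$.
\item[(c)] For $w\ge1$, $\cP(\Omega)$ can be partitioned into at most $2^{w/2}$ sets of $d_\cH$-diameter at most $Cw^{-b/p}$.
\end{enumerate}
\end{lemma}
\begin{proof}
These facts are standard, and the proofs are short.

(a) For $f\in\cH$, Taylor's formula writes $f(x_0+Hy)$ as a polynomial of degree at most $s$ with coefficients bounded by $1$, plus $H^b\widetilde f(y)$. The derivatives of $\widetilde f$ of order at most $s$ vanish at $0$, and those of order $s$ are $q$-H\"older with constant $1$. After multiplication by a fixed cutoff equal to $1$ on $\Omega$, we get $\widetilde f\in C\cH$.

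(b) The laws on the support of $\rho$ with moment vector $\mom(\rho)$ form a polytope, defined by nonnegativity and $D$ linear equations. Its vertices have at most $D$ atoms.

(c) Let $f_j$ be the piecewise Taylor polynomial of $f\in\cH$ on the dyadic partition of side $2^{-j}$, with $f_{-1}=0$. Then $\|f-f_j\|_\infty\le C2^{-jb}$. So on each cube of level $j$, in coordinates rescaled to $\Omega$, the polynomial $f_j-f_{j-1}$ has coefficients at most $C2^{-jb}$. Let $v_j(\rho)\in\R^{D2^{jp}}$ list the $\rho$-integrals of the rescaled monomials over these cubes. Then $\|v_j(\rho)\|_1\le D$ and
\[
d_\cH(\rho,\rho')\le C2^{-Jb}+C\sum_{j=0}^J2^{-jb}\|v_j(\rho)-v_j(\rho')\|_1 .
\]
By a volume bound, the range of $v_j$ splits into at most $\exp(C2^{jp}(J-j+1))$ sets of $\ell_1$-diameter at most $2^{-(b+1)(J-j)}$. The common refinement has at most $\exp(C2^{Jp})$ sets, of $d_\cH$-diameter at most $C2^{-Jb}$. Take the largest $J$ for which this count is at most $2^{w/2}$. If there is none, then $w\le C$ and one set suffices.
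\end{proof}

\begin{lemma}[Exact Arithmetic with Networks]\label{lem:arith}
Let $a,N_0,L_0,P$ be as in Proposition~\ref{prop:sampler}. Fix $A\ge1$, and call an integer in $[0,P^A]$ a word. Each of the following operations is performed exactly by a network of width $CN_0$ and depth $CL_0$, where $C$ depends on $A$ and, in (c), on $\Sigma$.
\begin{enumerate}
\item[(a)] Compare or multiply two words, or divide a word with remainder by a fixed positive integer.
\item[(b)] Look up an entry in a fixed table of at most $AP/\log_2P$ words.
\item[(c)] Let $\Sigma\subset\R^{i}\times[0,1]^j$ be defined by fixed polynomial inequalities with integer coefficients, and let the word $Q$ be a fixed power of $a$. Given a vector $v$ of $i$ words whose fibre $\Sigma_v$ is nonempty, find $y\in\{0,\dots,Q-1\}^j$ such that $(y+[0,1]^j)/Q$ meets $\Sigma_v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\ell$ be least with $a^\ell>P^A$. Then $\ell\le C\log P/\log N_0\le C(1+\log L_0)$, so $\ell^2\le CL_0$. Values are carried between layers by $x=\sigma(x)-\sigma(-x)$. For integers $x$ and $t$, a bit $\chi$, and $0\le y\le Y$, we have
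\[
\ind\{x\ge t\}=\sigma(x-t+1)-\sigma(x-t),\qquad\chi y=\sigma\bigl(y-Y(1-\chi)\bigr).
\]

(a) Let $M$ be a fixed positive integer and $0\le x<Ma^\ell$. The leading base-$a$ digit of $\lfloor x/M\rfloor$ is $\sum_{t=1}^{a-1}\ind\{x\ge tMa^{\ell-1}\}$. Subtracting its contribution and repeating gives the quotient and remainder. To multiply $x$ by $y$, take $M=1$, multiply each indicator by $y$, and accumulate with the appropriate power of $a$. Both operations need only width $Ca$ and depth $C\ell$.

(b) Pack $J=\lceil L_0/\ell\rceil$ consecutive entries into one integer with $J\ell$ digits, called a page. There are at most $1+CP\ell/(L_0\log P)\le CN_0^2L_0$ pages. By division, compute the position of the required entry within its page, and write the page number as $N_0^2l+N_0i+j$ with $0\le i,j<N_0$ and $0\le l\le CL_0$. Denote that page by $F(l,i,j)$, let unused pages be zero, and let $Y$ be the largest page. For each $l'$ in turn, compute the indicators below and then the $N_0$ units
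\[
\sigma\Bigl(\sum_{i'}F(l',i',j')\ind\{i=i'\}-Y\bigl(2-\ind\{j=j'\}-\ind\{l=l'\}\bigr)\Bigr),\qquad0\le j'<N_0 .
\]
Their sum over $j'$ and $l'$ is $F(l,i,j)$. This takes width $CN_0$ and depth $CL_0$. Now split off the $J$ entries of the page one at a time by division, and keep the one in the required position. Each quotient has $\ell$ digits, so the extra depth is $CJ\ell\le CL_0$.

(c) By quantifier elimination \citep[Chapter~2]{basu}, the statement ``$\Sigma_v$ meets $\prod_t[\alpha_t/Q,\beta_t/Q]$'' is a fixed Boolean combination of sign conditions on fixed integer polynomials in $(v,\alpha,\beta,Q)$. By the proof of (a), with a larger $A$, it can be tested exactly on words with width $Ca$ and depth $C\ell$.

Start from the box $[0,1]^j$. Cut the current box into $a$ equal closed slabs along a longest side, test all slabs in parallel, and keep the first that meets $\Sigma_v$. If the test results are $\chi_0,\dots,\chi_{a-1}$, the index of this slab is $\sum_t\sigma(1-\chi_0-\dots-\chi_t)$. After at most $j\ell$ rounds, all sides equal $1/Q$. The width is $Ca^2=CN_0$ and the depth is $C\ell^2\le CL_0$.
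\end{proof}

\begin{lemma}[\citealp{warren}; Corollary 2.1 in \citealp{goldberg}]\label{lem:warren}
Let $M\ge V$ and $t\ge1$. At most $M$ polynomials of degree at most $t$ in $V$ real variables take at most $(8etM/V)^V$ sign patterns, with signs in $\{-,0,+\}$.
\end{lemma}

\begin{lemma}[Lemma 3.2 in \citealp{yang}]\label{lem:yang}
Let $N\ge7p+1$ and $L\ge2$, and let $\nu$ be absolutely continuous on $\R$. Every law on $\R^p$ supported on at most $\frac{N-p-1}{2}\lfloor\frac{N-p-1}{6p}\rfloor\lfloor\frac L2\rfloor+2$ points is a Wasserstein-1 limit of laws $g_\#\nu$ with $g\in\nn(N,L)$.
\end{lemma}

\begin{thebibliography}{99}
\bibitem[Arlazarov et al.(1970)]{arlazarov} Arlazarov, V., Dinic, E., Kronrod, M., and Farad\v{z}ev, I. (1970). On economical construction of the transitive closure of a directed graph. \emph{Soviet Math. Dokl.}, 11.
\bibitem[Bailey and Telgarsky(2018)]{bailey} Bailey, B. and Telgarsky, M. (2018). Size-noise tradeoffs in generative networks. \emph{NeurIPS}.
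\bibitem[Bartlett et al.(2019)]{bhlm} Bartlett, P., Harvey, N., Liaw, C., and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR}, 20.
\bibitem[Bartlett et al.(1998)]{bmm} Bartlett, P., Maiorov, V., and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 10.
\bibitem[Basu et al.(2006)]{basu} Basu, S., Pollack, R., and Roy, M.-F. (2006). \emph{Algorithms in Real Algebraic Geometry}. Springer, 2nd edition.
\bibitem[Bringmann and Larsen(2013)]{bringmann} Bringmann, K. and Larsen, K.~G. (2013). Succinct sampling from discrete distributions. \emph{STOC}.
\bibitem[Chakraborty and Bartlett(2024)]{chakraborty} Chakraborty, S. and Bartlett, P. (2024). On the statistical properties of generative adversarial models for low intrinsic data dimension. arXiv:2401.15801.
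\bibitem[Goldberg and Jerrum(1995)]{goldberg} Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18.
\bibitem[Goodfellow et al.(2014)]{goodfellow} Goodfellow, I., et al. (2014). Generative adversarial nets. \emph{NeurIPS}.
\bibitem[Huang et al.(2022)]{huang} Huang, J., Jiao, Y., Li, Z., Liu, S., Wang, Y., and Yang, Y. (2022). An error analysis of generative adversarial networks for learning distributions. \emph{JMLR}, 23.
\bibitem[Lerasle(2019)]{lerasle} Lerasle, M. (2019). Lecture notes: Selected topics on robust statistical learning theory. arXiv:1908.10761.
\bibitem[Liang(2021)]{liang} Liang, T. (2021). How well generative adversarial networks learn distributions. \emph{JMLR}, 22.
\bibitem[Lugosi and Mendelson(2019)]{lugosi} Lugosi, G. and Mendelson, S. (2019). Near-optimal mean estimators with respect to general norms. \emph{Probab. Theory Related Fields}, 175.
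\bibitem[Park et al.(2021)]{park} Park, S., Lee, J., Yun, C., and Shin, J. (2021). Provable memorization via deep neural networks using sub-linear parameters. \emph{COLT}.
\bibitem[Perekrestenko et al.(2021)]{perekrestenko} Perekrestenko, D., Eberhard, L., and B\"olcskei, H. (2021). High-dimensional distribution generation through deep neural networks. \emph{Partial Differ. Equ. Appl.}, 2.
\bibitem[Shen et al.(2022)]{shen} Shen, Z., Yang, H., and Zhang, S. (2022). Optimal approximation rate of ReLU networks in terms of width and depth. \emph{J. Math. Pures Appl.}, 157.
\bibitem[Siegel(2023)]{siegel} Siegel, J. (2023). Sharp lower bounds on interpolation by deep ReLU neural networks at irregularly spaced data. arXiv:2302.00834.
\bibitem[Sontag(1997)]{sontag} Sontag, E. (1997). Shattering all sets of $k$ points in ``general position'' requires $(k-1)/2$ parameters. \emph{Neural Computation}, 9.
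\bibitem[Staerman et al.(2021)]{staerman} Staerman, G., Laforgue, P., Mozharovskyi, P., and d'Alch\'e-Buc, F. (2021). When OT meets MoM: Robust estimation of Wasserstein distance. \emph{AISTATS}.
\bibitem[Walker(1977)]{walker} Walker, A. (1977). An efficient method for generating discrete random variables with general distributions. \emph{ACM Trans. Math. Software}, 3.
\bibitem[Wang et al.(2025)]{wang} Wang, K., Niu, H., Wang, Y., and Li, D. (2025). Deep generative models: Complexity, dimensionality, and approximation. arXiv:2504.00820.
\bibitem[Warren(1968)]{warren} Warren, H. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133.
\bibitem[Xie et al.(2022)]{xie} Xie, F., Xu, L., Yao, Q., and Zhang, H. (2022). Distribution estimation of contaminated data via DNN-based MoM-GANs. arXiv:2212.13741.
\bibitem[Yang et al.(2022)]{yang} Yang, Y., Li, Z., and Wang, Y. (2022). On the capacity of deep generative networks for approximating distributions. \emph{Neural Networks}, 145.
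\bibitem[Yarotsky(2018)]{yarotsky} Yarotsky, D. (2018). Optimal approximation of continuous functions by very deep ReLU networks. \emph{COLT}.
\end{thebibliography}
\end{document}
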